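# From Local to Global Metric-Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual fairness constrains all pairs of individuals. It is usually trained and verified only on close pairs, and only for most individuals. We determine what such a guarantee implies. Suppose the population is log-concave, the metric $d$ comes from a seminorm, and all but an $\varepsilon$ fraction of individuals receive a prediction within $\beta$ of that of every $\alpha$-neighbor. Nothing else is assumed about the model $h$. We prove that, for any $\eta\in(0,1]$, one can remove an $O(\kappa\varepsilon/\eta)$ fraction of the population so that *every* remaining pair satisfies $|h(x)-h(y)|\le(1+\eta)\frac{\beta}{\alpha}d(x,y)+2\beta$. The coefficient $\kappa$ measures the sparsest cut of the population, and this factor is optimal for each population and each metric. For Mahalanobis metrics, $\kappa=\Theta(1+\tau/\alpha)$ in every dimension, where $\tau$ is the largest standard deviation. This gives a valid form of an equivalence proposed by Cao and Lan, whose original statement fails. As an application, we show that active fairness audits can be exponentially cheaper than passive ones.

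## 1 INTRODUCTION

A model that scores people should give similar scores to similar people. Dwork et al. [2012] formalized this as a Lipschitz condition on all pairs. Yona and Rothblum [2018] relaxed it to approximate metric-fairness (AMF), which permits an additive error and a small probability of failure. Both conditions are *global*, as they constrain pairs at every distance.

Many algorithms enforce a *local* condition instead: individuals within distance $\alpha$ should receive predictions within $\beta$. Cao and Lan [2022] base their active learner on such a condition. They justify it by an equivalence with global AMF, derived from the fact that a uniformly continuous function on a convex domain is almost Lipschitz [Vanderbei, 1991].

That fact is proved by walking from $x$ to $y$ in short steps, and it needs every step to be fair. A learned model fails on a small set, where it may jump by any amount. Avoiding this set at $x$ and $y$ says nothing about the steps in between. Indeed, the proposed equivalence is false as stated (Example 3.3). So we ask: *if a model is locally fair to most individuals, is it globally fair to most individuals, and at what price?*

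We answer this for all log-concave populations and all seminorms. The price is a single *cut coefficient* $\kappa$, up to a universal constant (Theorem 3.5). Thus the worst locally fair model is essentially a step function across a sparse cut. The conclusion is stronger than AMF, because it holds simultaneously for all pairs outside one small set.

We then calculate the coefficient. For Mahalanobis metrics it depends only on the spread of the population relative to $\alpha$. For Gaussian populations we obtain the exact slope $\beta/\alpha$ with a small explicit constant. We show that the exact slope is unattainable in general.

Finally, we prove a version for random close pairs. It yields an active auditor that uses $O(n\log n)$ queries on an $n$-dimensional task for which passive auditors need $\Omega(2^{n/2})$ samples.

Section 2 reviews related work. Section 3 proves the main theorem, Section 4 studies the cut coefficient, Section 5 treats auditing, and Section 6 concludes.

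## 2 BACKGROUND

### 2.1 LOCAL INDIVIDUAL FAIRNESS

Our hypothesis is the guarantee that existing methods provide. Ruoss et al. [2020] certify, one individual at a time, that all similar inputs are treated alike. Yurochkin and Sun [2021, Proposition 2.3] show that their distributional fairness criterion implies local fairness for most individuals. Petersen et al. [2021] enforce a local condition as a relaxation of the global one. To our knowledge, no earlier theorem converts such guarantees into global ones without a loss in the dimension.

For two-valued models the conversion is an isoperimetric inequality, as in work on adversarial examples [Mahloujifar et al., 2019]. Isoperimetry compares a function with a constant. We must compare it with an unknown Lipschitz function.

### 2.2 LIPSCHITZ APPROXIMATION AND TESTING

Lipschitz truncation makes a Sobolev function Lipschitz by changing it on a small set [Acerbi and Fusco, 1984]. Ambrosio et al. [2018] obtain dimension-free versions for Gaussian measures and spaces with lower curvature bounds. These results need an integral bound on the gradient. Our hypothesis bounds only the measure of the set where the model misbehaves.

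Lipschitz testing on grids is studied by Jha and Raskhodnikova [2013] and Chakrabarty and Seshadhri [2013]. From the latter we take the idea of a maximum-weight matching of violating pairs. We combine it with the displacement interpolation of McCann [1997], whose density bounds were used to prove Poincaré inequalities by Rajala [2012]. This controls pairs up to a given distance. A separate argument then merges all distances at no further cost.

### 2.3 LOG-CONCAVE DISTRIBUTIONS

We write $|\cdot|$ for the Euclidean norm and $C$ for universal constants. We use three known facts.

**(F1)** If a log-concave distribution has covariance at most $\tau^2I$, then $\mathbb E|f-\mathbb Ef|\le C\tau\,\mathbb E|\nabla f|$ for all Lipschitz $f$. This is the recently proved Kannan–Lovász–Simonovits conjecture. See Bizeul et al. [2026] and Balasubramanian and Kasiviswanathan [2026], and Milman [2009] for the equivalence of its $L^1$ and $L^2$ forms.

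**(F2)** If a density $p$ has $\log p(x)+|x|^2/(2\sigma^2)$ concave, then $\mathbb Ee^{f-\mathbb Ef}\le e^{\sigma^2L^2/2}$ for all $L$-Lipschitz $f$ [Ledoux, 2001].

**(F3)** Linear images and convolutions preserve log-concavity. A log-concave density on $\mathbb R$ with variance $\tau^2$ is at most $1/\tau$ [Lovász and Vempala, 2007].

Fact (F1) is used only in Theorem 4.1 and, through it, in Section 5. The earlier bound of Klartag [2023] would cost a factor $\sqrt{\log n}$ there.

## 3 LOCAL AND GLOBAL METRIC-FAIRNESS

Let $X\subseteq\mathbb R^n$ be open and convex. Let $D$ be a distribution on $X$ with a positive log-concave density $p$. Let $d(x,y)=\|x-y\|$ for a seminorm, so that sensitive directions may have length zero. A *model* is any Lebesgue measurable $h:X\to\mathbb R$.

For $S\subseteq X$ and $t>0$, put $S_t=\{x\in X: d(x,y)\le t\text{ for some }y\in S\}$. This set is always measurable, since it differs from the open set $\{\mathrm{dist}(\cdot,S)<t\}$ only within the null set $\{\mathrm{dist}(\cdot,S)=t\}$.

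**Definition 3.1.** A model $h$ is $(\alpha,\beta,\varepsilon)$ *locally fair* if $D(A)\le\varepsilon$, where
$$A=\{x\in X:\ \exists y\in X,\ d(x,y)\le\alpha,\ |h(x)-h(y)|>\beta\}.$$

The set $A$ is measurable. It is the union, over rational $q$, of $\{h<q\}\cap\{h>q+\beta\}_\alpha$ and $\{h>q+\beta\}\cap\{h<q\}_\alpha$.

**Definition 3.2.** A model $h$ is $(L,\gamma,\varepsilon)$ *globally fair* if there is a set $U$ with $D(U)\le\varepsilon$ such that
$$|h(x)-h(y)|\le L\,d(x,y)+\gamma\qquad\text{for all }x,y\in X\setminus U.$$

Such a model is $(2\varepsilon,\gamma)$ AMF for the metric $Ld$, meaning that a random pair violates this inequality with probability at most $2\varepsilon$. This holds however the two individuals are coupled. If $\varepsilon<1$, the model is also close to a perfectly fair one: the function $\inf_{y\notin U}\{h(y)+Ld(x,y)\}+\gamma/2$ is $L$-Lipschitz on $X$ and within $\gamma/2$ of $h$ outside $U$.

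Cao and Lan [2022] measure local unfairness by $\Delta_{\alpha,\beta}(h)=\Pr\{d(x,x')\le\alpha,\ |h(x)-h(x')|>\beta\}$ for independent $x,x'\sim D$. Their Theorem 3.3 asserts that $\Delta_{\alpha,\beta}(h)\le\varepsilon$ implies $(\varepsilon,\beta)$ AMF for the metric $\frac{2\beta}{\alpha}d$.

**Example 3.3.** Let $D$ be uniform on $(0,1)$, let $h=\mathbb I\{x>1/2\}$, and let $\beta=\alpha/4$ with $\alpha<1/2$. Then $\Delta_{\alpha,\beta}(h)=\alpha^2$, yet half of all pairs violate the asserted conclusion.

Next let $D=N(0,I_n)$ with the Euclidean metric, and let $h=n\,\mathbb I\{x_1>0\}$. Then $\Delta_{1,1}(h)\le\Pr\{|x-x'|\le1\}\to0$, while the fraction of violating pairs tends to $1/2$.

The first model shows that some loss is unavoidable. The second shows that independent pairs are too rarely close for $\Delta_{\alpha,\beta}$ to be informative in high dimension, which is why Definition 3.1 counts individuals. Both models are step functions, and the next definition records the loss that step functions force.

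**Definition 3.4.** Let $\partial S=S_\alpha\cap(X\setminus S)_\alpha$. The *cut coefficient* of $(D,d,\alpha)$ is
$$\kappa=\sup_{S:\ 0<D(S)<1}\frac{\min\{D(S),1-D(S)\}}{D(\partial S)}.$$

Taking $D(S)=1/2$ shows that $\kappa\ge1/2$. Our main theorem says that no model is much worse than a step function.

**Theorem 3.5.** *Fix $D$, $d$ and $\alpha,\beta>0$, and let $C_0=12000$.*

*(i) For all $\varepsilon>0$ and $\eta\in(0,1]$, every $(\alpha,\beta,\varepsilon)$ locally fair model is*
$$\Big((1+\eta)\frac\beta\alpha,\ 2\beta,\ \frac{C_0\kappa\varepsilon}{\eta}\Big)\ \text{globally fair.}$$
*It is also $(2\beta/\alpha,\ \beta,\ C_0\kappa\varepsilon)$ globally fair.*

*(ii) For all $L,\gamma>0$ and $0<\omega<\kappa$, there are $\varepsilon>0$ and an $(\alpha,\beta,\varepsilon)$ locally fair model that is not $(L,\gamma,\omega\varepsilon)$ globally fair.*

The second conclusion in (i) has exactly the slope and additive error that Cao and Lan sought.

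The proof has two parts. Every violating pair spans a segment that passes through $A$. Many segments could share one small piece of $A$, so we first select segments that do not concentrate. This handles pairs within distance $r$ at a cost proportional to $r$. We then combine all values of $r$, using the cut coefficient to discount large $r$ geometrically.

### 3.1 PAIRS AT BOUNDED DISTANCE

Write $z_t=(1-t)x+ty$. Fix $\lambda\ge0$ such that $\log p(x)+\lambda|x|^2/2$ is concave, and put
$$W_t(x,y)=\exp\big(\lambda t(1-t)|x-y|^2/2\big).$$
Theorem 3.5 needs only $\lambda=0$, where $W_t=1$. The first lemma is McCann's density bound for a general cost. We include the standard proof, following Ambrosio et al. [2008, Chapters 6 and 9].

**Lemma 3.6.** *Let $\nu_0,\nu_1\le D$ be measures of equal mass on a compact set $Q\subset X$. Let $c:\mathbb R^n\to\mathbb R$ be smooth and strongly convex. If a coupling $\pi$ of $\nu_0,\nu_1$ minimizes $\int c(y-x)\,d\pi$, then for all $t\in(0,1)$ and Borel $a\ge0$,*
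$$\int a(z_t)\,W_t(x,y)\,d\pi\le\int a\,dD.\tag{1}$$

*Proof.* By Kantorovich duality there is a continuous $\chi$ on $Q$ such that $\varphi(x)=\min_{y\in Q}\{c(y-x)-\chi(y)\}$ satisfies $\varphi(x)+\chi(y)=c(y-x)$ on the support of $\pi$. The function $\varphi$ is locally semiconcave. By Alexandrov's theorem it is twice differentiable almost everywhere.

Let $x$ be such a point, with $(x,y)$ in the support. The function $c(y-\cdot)-\varphi$ is minimized at $x$. Writing $H=\nabla^2c(y-x)$, the optimality conditions are
$$y=T(x):=x+(\nabla c)^{-1}(-\nabla\varphi(x)),\qquad H-\nabla^2\varphi(x)\succeq0.$$
So $T$ has approximate differential $\nabla T=H^{-1}(H-\nabla^2\varphi)$, whose eigenvalues are real and nonnegative. For $T_t=(1-t)\,\mathrm{id}+tT$, the AM–GM inequality gives $\det\nabla T_t\ge(\det\nabla T)^t$.

Exchanging the roles of $x$ and $y$ shows that $T$ is injective on a set of full $\nu_0$-measure. The same holds for $T_t$. Indeed, suppose two support pairs have the same $z_t$, and put $v=y-x$ and $v'=y'-x'$. Then $y'-x=(1-t)v'+tv$ and $y-x'=(1-t)v+tv'$. Duality gives $c(y'-x)+c(y-x')\ge c(v)+c(v')$. Strict convexity forces $v=v'$, and hence $x=x'$.

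Let $f_0,f_1\le p$ be the densities of $\nu_0,\nu_1$. The change of variables formula for injective, approximately differentiable maps [Ambrosio et al., 2008, Lemma 5.5.3] gives $f_0=(f_1\circ T)\det\nabla T$, $\nu_0$-almost everywhere. Therefore
$$f_0(x)=f_0(x)^{1-t}f_1(Tx)^t(\det\nabla T)^t\le p(x)^{1-t}p(Tx)^t\det\nabla T_t\le\frac{p(T_tx)\det\nabla T_t}{W_t(x,Tx)}.$$
Multiply by $a(T_tx)W_t(x,Tx)$, integrate, and substitute $z=T_tx$. $\square$

**Lemma 3.7.** *Let $c:\mathbb R^n\to\mathbb R$ be convex, let $a\ge0$ be Borel, and let $\rho$ be a probability measure on $(0,1)$. Suppose every pair in $X$ with $h(y)-h(x)>c(y-x)$ satisfies*
$$\int a(z_t)\,W_t(x,y)\,\rho(dt)\ge1.\tag{2}$$
*Then for every $b>2\int a\,dD$ there is a set $U$ with $D(U)\le b$ such that $h(y)-h(x)\le c(y-x)$ for all $x,y\in X\setminus U$.*

*Proof.* By Lusin's theorem, choose a compact $Q\subset X$ such that $h|_Q$ is continuous and $D(X\setminus Q)\le b-2\int a\,dD$. Let $\Pi$ be the set of nonnegative measures on $Q\times Q$ with both marginals at most $D$. It is weakly compact. Put $w(x,y)=h(y)-h(x)-c(y-x)$.

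Take smooth, strongly convex $c_k$ converging to $c$ uniformly on $Q-Q$. Let $\pi_k$ maximize $\int[h(y)-h(x)-c_k(y-x)]\,d\pi$ over $\Pi$. The terms involving $h$ depend only on the marginals. So $\pi_k$ is a $c_k$-optimal coupling of its marginals, and it satisfies (1).

A weak subsequential limit $\pi$ maximizes $\int w\,d\pi$ over $\Pi$. It satisfies (1) for bounded continuous test functions, and hence for all nonnegative Borel ones. Restricting $\pi$ to $\{w>0\}$ preserves both properties. After this restriction, (1) and (2) show that its total mass $q$ is at most $\int a\,dD$.

Let $\nu_0,\nu_1$ be the marginals of $\pi$. Let $F_i$ be the support of the residual measure $D|_Q-\nu_i$, so that $D(F_i)\ge D(Q)-q$. Suppose $w(x,y)>0$ for some $x\in F_0$ and $y\in F_1$. Then $w>0$ on a product $N_0\times N_1$ of neighborhoods in $Q$. The two residual measures, restricted to $N_0$ and $N_1$, have masses in $(0,1]$. Adding their product to $\pi$ stays in $\Pi$ and increases $\int w\,d\pi$, a contradiction.

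Thus $U=X\setminus(F_0\cap F_1)$ works, and $D(U)\le D(X\setminus Q)+2q\le b$. $\square$

For the rest of the proof of (i), rescale $d$ and $h$ so that $\alpha=\beta=1$. Let $h$ be $(1,1,\varepsilon)$ locally fair, and enlarge $A$ to a Borel set of the same measure.

**Lemma 3.8.** *If $\ell=d(x,y)$ and $|h(x)-h(y)|>\ell+2$, then $\{t\in[0,1]:z_t\in A\}$ has length at least $1/\max\{1,\ell\}$.*

*Proof.* If $\ell\le1$, every $z_t$ is within distance $1$ of both endpoints. A point $z_t\notin A$ would give $|h(x)-h(y)|\le2$, so the whole segment lies in $A$.

If $\ell>1$, fix $u\in(0,1)$. Mark the points of the segment at distances $u,u+1,\dots$ from $x$, stopping before $\ell$. There are between $1$ and $\lceil\ell\rceil$ marks. They divide the segment into pieces of length at most $1$, each with a marked endpoint. If no mark were in $A$, we would have $|h(x)-h(y)|\le\lceil\ell\rceil+1<\ell+2$. So some mark is in $A$ for every $u$. Integrating over $u$ shows that the segment spends length at least $1$ in $A$. $\square$

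**Lemma 3.9.** *If $h$ is bounded and $r\ge1$, there is a set $U(r)$ with $D(U(r))\le3r\varepsilon$ such that $|h(x)-h(y)|\le d(x,y)+2$ whenever $x,y\notin U(r)$ and $d(x,y)\le r$.*

*Proof.* Take $c(v)=\|v\|+2+4(\sup h-\inf h)(\|v\|-r)_+$. A pair with $h(y)-h(x)>c(y-x)$ has $d(x,y)\le r+1/4\le5r/4$. By Lemma 3.8, condition (2) holds with $\lambda=0$, uniform $\rho$ and $a=\frac{5r}{4}\mathbb I_A$. Apply Lemma 3.7 with $b=3r\varepsilon$. $\square$

### 3.2 PAIRS AT ALL DISTANCES

We cannot remove the union of the sets $U(r)$, because their bounds grow with $r$. Instead, we use the slack $\eta\,d(x,y)$ to let a distant pair step out of $U(r)$. Only individuals deep inside $U(r)$ then need to be removed, and the next lemma shows that there are few of them.

**Lemma 3.10.** *Let $s=2\lceil3\kappa\rceil$, so that $4\le s\le10\kappa$. If $D(G)\ge1/4$, then $1-D(G_s)\le\frac12(1-D(G))$.*

*Proof.* Let $S=G_1$. Then $\partial S\subseteq G_2\setminus G$ and $D(S)\ge(1-D(S))/3$. By the definition of $\kappa$,
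$$D(G_2)-D(G)\ge\frac{1-D(S)}{3\kappa}\ge\frac{1-D(G_2)}{3\kappa}.$$
So enlarging $G$ by distance $2$ divides the measure of its complement by at least $1+1/(3\kappa)$. Doing this $\lceil3\kappa\rceil$ times divides it by at least $2$. $\square$

*Proof of Theorem 3.5.* For (i), we may assume $\kappa<\infty$. Put
$$R=6s/\eta,\qquad r_j=2(j+1)R,\qquad\theta=6R\varepsilon\le360\,\kappa\varepsilon/\eta.$$
If $\theta>1/32$, then $C_0\kappa\varepsilon/\eta>1$ and there is nothing to prove. Otherwise let $J=\lceil\log_2(1/\theta)\rceil$, and note that $(J+2)\theta\le1/4$.

Clip $h$ to an interval so large that it changes only on a set $Z$ with $D(Z)\le\theta$. Points outside $A$ remain locally fair. We work with the clipped model and discard $Z$ at the end.

*Step 1: The exceptional set.* Let $V_j=U(r_0)\cup U(r_j)$, so that $D(V_j)\le(j+2)\theta$. Let $m$ be a median of $h$. Define sets downward from level $J$ by
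$$G^-_J=\{h\le m\}\setminus V_J,\qquad G^+_J=\{h\ge m\}\setminus V_J,\qquad G_j^\pm=(G_{j+1}^\pm)_s\setminus V_j.$$
Fix either sign and write $e_j=1-D(G_j^\pm)$. Then $e_J\le\frac12+(J+2)\theta\le\frac34$. Whenever $e_{j+1}\le\frac34$, Lemma 3.10 gives
$$e_j\le e_{j+1}/2+(j+2)\theta\le3/4.$$
So this recursion holds at every level, and
$$e_0\le2^{-J-1}+\theta\sum_{j\ge0}(j+2)2^{-j}\le6.5\,\theta.$$
Let $U=A\cup Z\cup\big(X\setminus(G_0^-\cap G_0^+)\big)$. Then $D(U)\le15\theta\le C_0\kappa\varepsilon/\eta$.

*Step 2: The remaining pairs.* Let $x,y\notin U$ and $\ell=d(x,y)$. By construction there are chains $x=x_0,\dots,x_J$ and $y=y_0,\dots,y_J$ with $x_j\in G_j^-$, $y_j\in G_j^+$, and steps of length at most $s$. All these points avoid $U(r_0)$. Each step therefore changes $h$ by at most $s+2\le3s/2$, and
$$h(x)-h(y)\le h(x_j)-h(y_j)+3js\qquad(0\le j\le J).\tag{3}$$
Let $j=\lfloor\ell/R\rfloor$. There are two cases.

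- Suppose $j\le J$. Then $x_j,y_j\notin U(r_j)$ and $d(x_j,y_j)\le\ell+2js\le r_j$. So (3) gives $h(x)-h(y)\le\ell+5js+2$. This is $\ell+2$ if $j=0$, and at most $\ell+6js\le(1+\eta)\ell$ if $j\ge1$.
- Suppose $j>J$. Since $h(x_J)\le m\le h(y_J)$, inequality (3) at level $J$ gives $h(x)-h(y)\le3Js\le\ell$.

By symmetry, $|h(x)-h(y)|\le\ell+\max\{2,\eta\ell\}$. This proves the first claim. For $\eta=1$ and $\ell\ge1$, the bound is at most $2\ell+1$. For $\ell<1$ we have $|h(x)-h(y)|\le1$, because $x\notin A$. This proves the second claim.

For (ii), choose $S$ and $\varepsilon>0$ with $D(\partial S)\le\varepsilon$ and $\omega\varepsilon<\min\{D(S),1-D(S)\}$. The model $M\,\mathbb I_S$ is $(\alpha,\beta,\varepsilon)$ locally fair for every $M$. Let $U$ be an exceptional set for the parameters $L,\gamma$, and let $B_M=\{x\in X:\|x\|<(M-\gamma)/(2L)\}$. The set $B_M\setminus U$ cannot meet both $S$ and its complement. Hence
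$$D(U)\ge\min\{D(S),1-D(S)\}-D(X\setminus B_M),$$
which exceeds $\omega\varepsilon$ for large $M$. $\square$

## 4 THE CUT COEFFICIENT

We now consider Mahalanobis metrics $d(x,y)=|B(x-y)|$, where $B\ne0$ may be singular. Let $\tau^2$ be the largest eigenvalue of the covariance of $Bx$ under $D$.

**Theorem 4.1.** *For every log-concave $D$, we have $\max\{\frac12,\frac{\tau}{4\alpha}\}\le\kappa\le1+C\frac{\tau}{\alpha}$. For fixed $\eta$, the optimal loss in Theorem 3.5 is therefore $\Theta(1+\tau/\alpha)$ in every dimension.*

*Proof.* Choose a unit vector $u$ such that $\langle u,Bx\rangle$ has variance $\tau^2$, and cut at its median. By (F3) this cut has $D(\partial S)\le2\alpha/\tau$, which gives the lower bound.

For the upper bound, replace $|Bv|^2$ by $|Bv|^2+\delta|v|^2$. This can only increase $\kappa$, and the new $\tau$ tends to the old one as $\delta\to0$. After a linear change of coordinates we may thus assume $B=I$.

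Given $S$, let $f=(1-\mathrm{dist}(\cdot,S)/\alpha)_+$. It equals $1$ on $S$ and $0$ outside $S_\alpha$. Hence $\mathbb E|\nabla f|\le D(\partial S)/\alpha$ and
$$\mathbb E|f-\mathbb Ef|\ge\min\{D(S),1-D(S_\alpha)\}\ge\min\{D(S),1-D(S)\}-D(\partial S).$$
Now apply (F1). $\square$

Gaussian populations need no slack in the slope.

**Theorem 4.2.** *If $D$ is Gaussian and $\varepsilon>0$, every $(\alpha,\beta,\varepsilon)$ locally fair model is $\big(\beta/\alpha,\ 2\beta,\ 4\max\{1,\tau/\alpha\}\,\varepsilon\big)$ globally fair.*

*Proof.* Normalize $\alpha=\beta=1$ and choose coordinates in which $D=N(0,I)$. Then $d(x,y)\le\tau|x-y|$, and we may take $\lambda=1$. Let $c(v)=\|v\|+2$, and let $\rho$ have density $1/(\pi\sqrt{t(1-t)})$. Since $e^{u^2/2}\ge\sqrt e\,u$,
$$W_t(x,y)\,\rho(dt)\ge\frac{\sqrt e}{\pi}|x-y|\,dt\ge\frac{\sqrt e}{\pi\tau}\,d(x,y)\,dt.$$
Take $a=\max\{1,\pi\tau/\sqrt e\}\,\mathbb I_A$. Condition (2) follows from Lemma 3.8, using this estimate when $d(x,y)>1$ and $W_t\ge1$ otherwise. Since $2\pi/\sqrt e<4$, Lemma 3.7 completes the proof. $\square$

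For general log-concave populations, the slack cannot be removed.

**Example 4.3.** Let $D$ be uniform on $(-\frac12,\frac12)^n$ with the Euclidean metric, and let $\beta=\alpha\to0$. Here $\kappa=O(1/\alpha)$. Yet slope $1$ with additive error $2\beta$ forces a loss of at least $(1-o(1))\sqrt n/(8\alpha)$.

*Proof.* Write $x=(t,u)$, with $t$ along the main diagonal and $u$ orthogonal to it. The cube contains the cylinder $|t|\le\sqrt n/4$, $|u|\le1/8$. Let $v$ be the $(n-1)$-volume of its central disc, and define
$$h(t,u)=t\quad(t\le0),\qquad h(t,u)=\sqrt{t^2+(1/8-|u|)_+^2}\quad(t>0).$$
This model is $1$-Lipschitz along every segment that misses the disc. It is therefore locally fair with $\varepsilon=(2+o(1))\alpha v$.

Inside the cylinder, $h(t,u)-h(-t,u)>2t$ for $t>0$. The excess is larger than $2\alpha$ for all but an $o(1)$ fraction of these mirror pairs. An exceptional set contains one point of each such pair, so its measure is at least $(1-o(1))v\sqrt n/4$. $\square$

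## 5 ACTIVE AUDITING

Theorem 3.5 turns a local verifier into a global auditor. A model that is not $((1+\eta)\beta/\alpha,2\beta,\varepsilon)$ globally fair has $D(A)>\eta\varepsilon/(C_0\kappa)$. Checking the neighborhoods of $O(\frac{\kappa}{\eta\varepsilon}\log\frac1\delta)$ random individuals then exposes it with probability $1-\delta$.

When only black-box queries are available, we can use random close pairs instead. Let $d$ be Euclidean and fix $\sigma>0$. Draw $x\sim D$ and set $z=x+\sigma g$ with $g\sim N(0,I)$. Then draw $x'$ independently from the posterior $D_z$, whose density is proportional to $p(\cdot)e^{-|\cdot-z|^2/(2\sigma^2)}$. We call $(x,x')$ a *$\sigma$-pair*. Both members have distribution $D$. For a standard Gaussian, this is a pair with correlation $1/(1+\sigma^2)$. Define
$$\Gamma_{\sigma,\beta}(h)=\Pr\{|h(x)-h(x')|>\beta\}.$$
This is the analogue of $\Delta_{\alpha,\beta}$ for pairs drawn close together.

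**Theorem 5.1.** *There is a universal $C_1$ such that, for $\varepsilon>0$, every model with $\Gamma_{\sigma,\beta}(h)\le\varepsilon$ is $\big(4\beta/\sigma,\ 3\beta,\ C_1(1+\tau/\sigma)\varepsilon\big)$ globally fair. Conversely, every $L$-Lipschitz model has $\Gamma_{\sigma,\beta}(h)\le2e^{-\beta^2/(4L^2\sigma^2)}$.*

*Proof.* Fact (F2) applies to each $D_z$. The converse follows from a Chernoff bound for the difference of two independent draws.

For the first claim we use median smoothing, as in Chiang et al. [2020]. Let $m(z)$ be the least median of $h$ under $D_z$, and let $q(z)=D_z\{|h-m(z)|>\beta\}$. If $h(x)$ is more than $\beta$ from $m(z)$, then $h(x')$ lies weakly on the other side of $m(z)$ with probability at least $1/2$. Hence $\mathbb E\,q(z)\le2\varepsilon$.

For $\xi=(z'-z)/\sigma^2$, fact (F2) gives
$$\mathrm{KL}(D_z\,\|\,D_{z'})=\log\mathbb E_{D_z}e^{\langle\xi,\,x-\mathbb E_{D_z}x\rangle}\le\frac{|z-z'|^2}{2\sigma^2}.$$
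If $|z-z'|\le\sigma/2$, Pinsker's inequality bounds the total variation distance by $1/4$. If also $q(z)<1/4$, then $D_{z'}\{|h-m(z)|\le\beta\}>1/2$, so $|m(z')-m(z)|\le\beta$. By Markov's inequality, $m$ is $(\sigma/2,\beta,8\varepsilon)$ locally fair under the law of $z$.

That law is log-concave with covariance at most $(\tau^2+\sigma^2)I$. Theorems 3.5 and 4.1 give a set $U'$ with $\Pr\{z\in U'\}\le C(1+\tau/\sigma)\varepsilon$, outside which $|m(z)-m(z')|\le4\beta|z-z'|/\sigma+\beta$.

Call $g$ *bad for $x$* if $x+\sigma g\in U'$ or $|h(x)-m(x+\sigma g)|>\beta$. Let $U$ be the set of $x$ for which $g$ is bad with probability at least $1/2$. Then $D(U)\le2\Pr\{z\in U'\}+4\varepsilon$. For $x,y\notin U$, some $g$ is bad for neither. For this $g$,
$$|h(x)-h(y)|\le2\beta+|m(x+\sigma g)-m(y+\sigma g)|\le4\beta|x-y|/\sigma+3\beta.\qquad\square$$

---

**Algorithm 1** Active Fairness Audit

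**Input:** query access to $h$, the distribution $D$, and parameters $L,\sigma,\varepsilon$.

1. Set $N=\lceil2C_1(1+\tau/\sigma)/\varepsilon\rceil$ and $\beta=2L\sigma\sqrt{\ln(6N)}$.
2. Draw $N$ independent $\sigma$-pairs and query $h$ on them.

**Output:** accept if every pair has $|h(x)-h(x')|\le\beta$, and reject otherwise.

---

**Corollary 5.2.** *Algorithm 1 accepts each $L$-Lipschitz model with probability at least $2/3$. It rejects, with probability at least $2/3$, each model that is not $\big(8L\sqrt{\ln(6N)},\ 6L\sigma\sqrt{\ln(6N)},\ \varepsilon\big)$ globally fair.*

*Proof.* By Theorem 5.1, $\Gamma_{\sigma,\beta}(h)\le1/(3N)$ in the first case and $\Gamma_{\sigma,\beta}(h)>2/N$ in the second. $\square$

**Theorem 5.3.** *Let $D=N(0,I_n)$. Consider distinguishing, with probability $2/3$, the $1$-Lipschitz models from those that are not $(C\sqrt{\log n},\frac1{4n},\frac1{10})$ globally fair. For a suitable $C$ and large $n$, Algorithm 1 does this with $O(n\log n)$ queries. Any auditor that sees $h$ only on independent draws from $D$ needs $\Omega(2^{n/2})$ draws.*

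*Proof.* For the upper bound, take $\sigma=1/(n\log n)$ in Corollary 5.2.

For the lower bound, let $\phi(x)=\min_i|x_i|$ and consider two random models of the form $\pm\phi(x)$. The first has an independent uniform sign on each orthant. It is $1$-Lipschitz, since $\phi$ vanishes between orthants. The second has an independent uniform sign on each cube of the grid $\zeta\mathbb Z^n$.

In the second model, let $E$ be the set of $x$ with $\phi(x)\ge1/(2n)$ whose sign differs from that of $x+\zeta e_1$. We have $D\{\phi\ge1/(2n)\}\ge1-1/\sqrt{2\pi}>0.6$. The sign differences are independent across cubes, so $D(E)>0.3$ with probability tending to $1$ as $\zeta\to0$.

For small $\zeta$, each pair $(x,x+\zeta e_1)$ with $x\in E$ violates the global inequality. An exceptional set $U$ must then satisfy
$$D(E)\le D(U)+D(U-\zeta e_1)\le2D(U)+\zeta,$$
so $D(U)>1/10$.

Given $k$ draws from distinct orthants, both models show independent uniform signs. Two draws share an orthant with probability at most $k^22^{-n}$. Distinguishing the models therefore requires $k=\Omega(2^{n/2})$. $\square$

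## 6 CONCLUSION

For log-concave populations, local fairness for most individuals implies fairness between all pairs outside a small set. The optimal loss is the cut coefficient, which is dimension-free for Mahalanobis metrics. The result assumes nothing about the model class, so it applies to any learner or verifier that delivers the local guarantee.

Three questions remain open. Our matching argument needs real-valued predictions, and we do not know whether the theorem holds for outputs in an arbitrary metric space. The proof does not give an efficient procedure for finding the exceptional set. Finally, Example 4.3 shows that the loss must grow as $\eta\to0$, but we have not determined the best rate.
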